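# How Many Directions Does a Tukey Depth Mechanism Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tukey depth mechanisms estimate a Gaussian mean privately and robustly by ranking each candidate point among the data in every direction. Implementations often use only $k$ random directions, and it has been suggested that $k$ proportional to the dimension $d$ is enough. We show that the usual score, the worst of the $k$ ranks, needs $e^{\Omega(d)}$ directions to match the accuracy of exact depth.

Our main result is that the same ranks can be used much better. We introduce the *filtered depth*, a signed combination of the ranks that still has sensitivity one. On well-conditioned data, it recovers the guarantees of exact depth from $e^{O(\sqrt d)}$ random directions. With fewer directions, the error due to privacy and to corruptions grows by a factor of $\sqrt d/\log(2k/d)$. We prove matching lower bounds for all estimators defined as functionals of $k$ one-dimensional marginals. For covariances of condition number $\kappa$, the number of directions necessary and sufficient for optimal Mahalanobis error is $(1+\sqrt{\kappa/d})^{\Theta(d)}$.

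## I. Introduction

Suppose we receive $n$ samples from $\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, an $\eta$ fraction of them replaced by an adversary, and must estimate $\mu$ under differential privacy [2]. The natural error measure is the Mahalanobis norm $\|z\|_\Sigma=\|\Sigma^{-1/2}z\|$. The benchmark is the exponential mechanism over Tukey depth [3], [4], [1]. Once $n$ passes a threshold, and up to a logarithmic term, it achieves
$$\|\tilde\mu-\mu\|_\Sigma\lesssim \sqrt{\frac dn}+\eta+\frac{d}{\varepsilon n}. \tag{1}$$
The three terms are the costs of sampling, corruption, and privacy.

Brown and Zakynthinou (henceforth BZ) [1] implemented this mechanism, along with a variant that examines the data in only $k$ random directions. The variant performs well in their low-dimensional experiments. As informal guidance, they suggest that $k$ of order $d$ already gives Mahalanobis accuracy and avoids the factor $\sqrt d$ lost by using the coordinate axes.

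This variant makes two separate decisions. It reduces the data to $k$ projections, and it scores a point by its worst rank among them. We ask how much accuracy each decision costs. In particular, *is the minimum the right way to combine the ranks?* We show that it is not, and we find a rule that is optimal.

### A. Background: Exact and Random Tukey Depth

The *Tukey depth* of $y\in\mathbb R^d$ in a dataset $x=(x_1,\dots,x_n)$ is
$$T_x(y)=\min_{\|v\|=1}\big|\{i:\langle v,x_i-y\rangle\ge0\}\big|.$$
It has sensitivity one, so it can serve as the score in the exponential mechanism [6]. In the terminology of BZ, *BoxEM* samples from the density proportional to $e^{\varepsilon T_x(y)/2}$ on a box $[-R,R]^d$. The *Restricted Exponential Mechanism* (REM) runs a private test and then samples from the points whose depth exceeds a threshold.

The *random Tukey depth* $T^{(k)}_x$ [7], [8] minimizes only over $\pm v_1,\dots,\pm v_k$, where the $v_j$ are unit vectors drawn independently of the data. Let $\operatorname{sgn}t$ be $1$ for $t\ge0$ and $-1$ otherwise, and define the *centered ranks*
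$$r_j(y)=\sum_{i=1}^n\operatorname{sgn}\langle v_j,x_i-y\rangle .$$
For almost every $y$, we have $T^{(k)}_x(y)=\frac n2-\frac12\max_j|r_j(y)|$.

### B. Our Contributions: The Optimal Use of $k$ Directions

Write $L=\log(2k/d)$. Table I summarizes the results for spherical data.

1. **A better depth from the same ranks.** We replace $\max_j|r_j(y)|$ by the largest of a family of signed weighted sums of the ranks. BoxEM with this score loses a factor of only $1+\sqrt d/L$ in the last two terms of (1), and nothing in the first (Theorem 1).

2. **The cost of the minimum.** With random Tukey depth, the privacy term grows by a factor of order at least $\sqrt{d/L}$ (Theorem 2). Thus $O(d)$ directions still lose a factor $\sqrt d$.

3. **The cost of the projections.** There are two $\eta$-contaminated Gaussians whose $k$ marginals agree exactly and whose means are $\Omega(\eta\sqrt d/L)$ apart. The same factor applies to the cost of pure privacy (Theorem 3).

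4. **Every condition number.** The number of directions needed for (1) is $(1+\sqrt{\kappa/d})^{\Theta(d)}$ (Corollary 1). For $\kappa\le d$, this is $e^{\Theta(\sqrt{d\kappa})}$.

**Table I.** The factor multiplying $d/(\varepsilon n)$ when $\Sigma=I$.

| Use of the $k$ projections | Factor | Directions for a constant factor |
|---|---|---|
| Random Tukey depth | $\gtrsim\sqrt{d/L}$ | $e^{\Omega(d)}$ needed |
| Filtered depth | $\lesssim1+\sqrt d/L$ | $e^{O(\sqrt d)}$ suffice |
| Any marginal mechanism | $\gtrsim\sqrt d/L$ | $e^{\Omega(\sqrt d)}$ needed |

These results count directions, not running time. Evaluating the filtered depth requires an optimization over the sphere, for which we have no fast algorithm.

## II. Preliminaries

Throughout, $k\ge d\ge3$ and $0<\varepsilon\le1$. The letters $c,C$ denote positive absolute constants that may change between uses. We write $\omega$ for the uniform distribution on the unit sphere. The *marginal* of a measure in direction $v$ is its image under $z\mapsto\langle v,z\rangle$. Directions are in *general position* if every $d$ of them are linearly independent, as independent uniform directions almost surely are.

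**Definition 1 (Differential privacy).** An algorithm $A$ is *$\varepsilon$-DP* if $\Pr[A(x)\in S]\le e^\varepsilon\Pr[A(x')\in S]$ for all measurable $S$ and all $n$-point datasets $x,x'$ that differ in one point.

**Definition 2 (Corruption).** An *$\eta$-corruption* of $x$ is a dataset obtained by replacing at most $\eta n$ of its points.

All our results use the same order of events. The covariance is fixed, and then the directions are drawn and published. Next the mean is chosen and the sample is drawn. Finally, an adversary who has seen everything corrupts the sample.

Our general lower bound treats estimators as functionals of a distribution, as is customary in robust statistics.

**Definition 3 (Marginal mechanism).** A *marginal mechanism* $\mathcal M$ maps each distribution $P$ on $\mathbb R^d$ to a random point whose law depends only on the marginals of $P$ along $v_1,\dots,v_k$. It is *$(\varepsilon,n)$-private* if $\Pr[\mathcal M(P)\in S]\le e^\varepsilon\Pr[\mathcal M(P')\in S]$ for all $S$ whenever $d_{TV}(P,P')\le1/n$.

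BoxEM with random, axis-aligned, or filtered depth is of this form: replace each count by $n$ times the corresponding probability.

Some restriction of this kind is needed. The projections of a point on $d+1$ random directions satisfy a linear relation, which projections of different sample points almost surely violate. An unrestricted algorithm could therefore recover a clean sample from its exact marginals.

## III. Related Work

Kaplan, Sharir, and Stemmer [5] ran the exponential mechanism over Tukey depth to find a point in a convex hull. Liu, Kong, Kakade, and Oh [4] and Brown, Gaboardi, Smith, Ullman, and Zakynthinou [3] analyzed it for Gaussian means. Chen, Gao, and Ren [9] proved that the non-private Tukey median has the optimal rate $\sqrt{d/n}+\eta$. Amin, Joseph, Ribero, and Vassilvitskii [10] used the axis-aligned depth for private regression.

Nagy, Dyckerhoff, and Mozharovskyi [11] give convergence rates for random Tukey depth in fixed dimension. The closest work to ours is by Briend, Lugosi, and Oliveira [12], on isotropic log-concave data. Under halfspace symmetry, they show that $O(d\log d)$ directions locate the median to within $O(d/\sqrt n)$. They also show that approximating intermediate depths takes $e^{\Omega(d)}$ directions, and Theorem 2 is a counterpart of that result for private estimation. Both papers study the minimum rule. To our knowledge, the fewest data-independent directions previously known to give (1) for spherical data was the $e^{O(d)}$ of a net of the sphere.

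Polynomial-time robust and private estimators [13], [14] find their directions from the data, so our lower bounds do not apply to them. Dagan and Feldman [15] proved exponential lower bounds for non-adaptive statistical queries in a different problem, learning halfspaces with a margin.

*Techniques we build on.* The quadratic saving offered by Chebyshev polynomials is familiar from Nisan and Szegedy [16]. Shalev-Shwartz, Shamir, and Sridharan [17] used polynomial surrogates for halfspaces to learn with margin $\gamma$ at cost $e^{\tilde O(1/\gamma)}$. Our weights invert the hemispherical transform [18], and sampling an integral of ridge functions is the approach of Barron [19].

Functions that are invisible in finitely many projections are classical in tomography [20]. See [21] for recent stability results on restricted sets of projections. Our lower bounds also use Gluskin's argument for the volume of an intersection of slabs [22] and the packing method of Hardt and Talwar [23].

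## IV. The Filtered Depth Mechanism

To see that $y$ is far from $\mu$, exact depth counts the points in a halfspace whose normal $u$ points along $\mu-y$. Unless $k=e^{\Omega(d)}$, a typical $u$ is almost orthogonal to every $v_j$. We instead reconstruct a blurred version of the missing count from all $k$ ranks, as filtered back-projection does in tomography.

### A. Soft Halfspaces

For an odd integer $m$, let
$$p(a)=\frac1{2m}\int_0^a\Big(\frac{\sin(m\arcsin t)}{t}\Big)^2dt,\qquad F_u(z)=p\Big(\frac{\langle u,z\rangle}{\|z\|}\Big),$$
where $u$ is a unit vector and $0/0$ is read as $0$.

**Lemma 1.** *The function $p$ is an odd polynomial of degree $2m-1$. On $[-1,1]$ it satisfies $|p|\le1$ and $0\le p'\le m/2$. For $a\in[0,1]$ it satisfies $p(a)\ge\frac15\min\{1,ma\}$.*

Thus $F_u$ is a signed halfspace whose boundary is blurred over an angle of about $1/m$. A standard Gaussian vector makes an angle of about $1/\sqrt d$ with a fixed hyperplane. Degree $m\approx\sqrt d$ is therefore enough to tell which side it is on.

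### B. From Soft Halfspaces to Ranks

Write $p(a)=\sum_jc_ja^j$. Let $g\sim\mathcal N(0,I_d)$, let $\mathrm{He}_j$ be the monic Hermite polynomials, and set $\gamma_j=\mathbb E[\mathrm{He}_j(g_1)\operatorname{sgn}g_1]$. The *filter* is the odd polynomial
$$q(t)=\sum_{j\text{ odd}}\frac{c_j}{\gamma_j}\,\mathbb E\,\mathrm{He}_j(\|g\|t).$$

**Lemma 2.** *For every unit vector $u$ and every $z\in\mathbb R^d$,*
$$F_u(z)=\int q(\langle u,v\rangle)\operatorname{sgn}\langle v,z\rangle\,d\omega(v). \tag{2}$$
*Moreover, $\|q(\langle u,\cdot\rangle)\|_{L^4(\omega)}\le(1+m/d)^{6d}\le e^{6m}$.*

Appendix A proves both lemmas. Since the weights in (2) have size $e^{O(m)}$, a sample of $de^{O(m)}$ directions approximates the integral uniformly. Algorithm 1 uses the largest degree that its $k$ directions support. We have not optimized the constants.

> **Algorithm 1: BoxEM with Filtered Depth**
>
> **Input:** Dataset $x$, privacy parameter $\varepsilon$, range $R$, number of directions $k\ge Cd$.
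>
> **Setup (independent of the data)**
> 1. Draw $v_1,\dots,v_k$ independently from $\omega$. Set $Z=(k/d)^{1/100}$.
> 2. Let $m$ be the largest odd integer with $(1+m/d)^{6d}\le Z$. Let $w$ be the filter $q$ with its values clipped to $[-Z^3,Z^3]$.
> 3. Let $f_u(z)=\frac1k\sum_jw(\langle u,v_j\rangle)\operatorname{sgn}\langle v_j,z\rangle$ and $B=\max\{1,\sup_{u,z}|f_u(z)|\}$.
>
> **Sampling**
>
> 4. Define the *filtered depth*
> $$D_x(y)=\frac n2-\frac1{2Bk}\max_{\|u\|=1}\sum_{j=1}^kw(\langle u,v_j\rangle)\,r_j(y).$$
> 5. Return $\tilde\mu\in[-R,R]^d$ with density proportional to $e^{\varepsilon D_x(y)/2}$.

The filtered depth takes values in $[0,n/2]$ and sees the data only through the ranks $r_j(y)$. It needs no knowledge of the scale or condition number of $\Sigma$.

### C. Privacy Guarantees

The sum in step 4 equals $k\sum_if_u(x_i-y)$, and $|f_u|\le B$. Replacing one point therefore changes $D_x(y)$ by at most one. Since $B$ does not depend on the data, Algorithm 1 is $\varepsilon$-DP for every outcome of the directions.

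### D. Accuracy Guarantees

**Theorem 1.** *Let $I\preceq\Sigma\preceq\kappa I$, $R\ge1$, $\mu\in[-R,R]^d$, and $k\ge d(C\kappa)^{100}$. With $m$ as in Algorithm 1, put*
$$\Gamma=1+\frac{\sqrt{d\kappa}}m,\qquad\Gamma_0=\min\{\Gamma,\sqrt\kappa\}.$$
*Suppose $\eta\le c$ and $n\ge Cd\log(2Rd\Gamma_0)/\varepsilon$. Given an $\eta$-corruption of $n$ samples from $\mathcal N(\mu,\Sigma)$, with probability at least $0.9$ Algorithm 1 returns $\tilde\mu$ with*
$$\|\tilde\mu-\mu\|_\Sigma\le C\left(\Gamma_0\sqrt{\frac dn}+\Gamma\eta+\Gamma\,\frac{d\log(2\Gamma_0)}{\varepsilon n}\right).$$
*If the input is instead a distribution within total variation distance $\eta$ of $\mathcal N(\mu,\Sigma)$, the bound holds without its first term.*

The proof is in Appendix B. Because $(1+m/d)^{6d}\le e^{6m}$, the degree satisfies $m\ge cL$. For $\Sigma=I$ and every $k\ge Cd$, we obtain
$$\|\tilde\mu-\mu\|\lesssim\sqrt{\frac dn}+\left(1+\frac{\sqrt d}{\log(2k/d)}\right)\left(\eta+\frac d{\varepsilon n}\right). \tag{3}$$
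For general $\Sigma$, we recover (1) as soon as $m\ge\sqrt{d\kappa}$.

## V. Lower Bounds

Appendix C proves the two theorems in this section. In both, the directions may have any joint distribution, so fixed designs are covered.

### A. Taking the Minimum

**Theorem 2.** *Let $\kappa\ge1$, $k\le e^d$, and $d/\varepsilon\le n\le e^d$. There is a covariance $I\preceq\Sigma\preceq\kappa I$ such that the following holds for every $\mu$. Let $x$ consist of $n$ samples from $\mathcal N(\mu,\Sigma)$. Let $\tilde\mu$ have density proportional to $e^{\varepsilon T^{(k)}_x(y)/2}$ on a set $\Omega$, which may depend on $x$. Then*
$$\Pr\left[\Omega\supseteq\{y:\|y-\mu\|_\Sigma\le\tfrac12\}\ \text{ and }\ \|\tilde\mu-\mu\|_\Sigma\le c\min\Big\{1,\sqrt{\frac{d\kappa}L}\,\frac d{\varepsilon n}\Big\}\right]\le0.2 .$$

The condition on $\Omega$ holds for BoxEM with a large enough box. For REM with threshold $n/4$, it holds with high probability once $n\ge Cd$, because $\Phi(-1/2)>0.3$.

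For example, take $\kappa=1$, $n=d^2$, and $\varepsilon=d^{-1/2}$. The benchmark (1) is $O(1/\sqrt d)$, while random Tukey depth has error $\Omega(1/\sqrt L)$. These agree only if $k=e^{\Omega(d)}$.

### B. Any Use of the Marginals

**Theorem 3.** *Suppose the directions are in general position. Let $\kappa\ge1$ and*
$$\Lambda=k^{-2/d}\,\frac{\sqrt{d\kappa}}L .$$
*There is a covariance $I\preceq\Sigma\preceq\kappa I$ such that, with probability at least $0.95$ over the directions, both of the following hold.*

*(a) For every $\eta\in(0,\frac12]$, there are distributions $Q_0,Q_1$ and a vector $\mu$ with $c\Lambda\eta\le\|\mu\|_\Sigma=\|\mu\|\le\Lambda\eta$ such that*
$$(1-\eta)\,\mathcal N(0,\Sigma)+\eta Q_0\qquad\text{and}\qquad(1-\eta)\,\mathcal N(\mu,\Sigma)+\eta Q_1$$
*have the same $k$ marginals.*

*(b) Let $n\ge2d/\varepsilon$. For every $(\varepsilon,n)$-private marginal mechanism $\mathcal M$, there is a vector $\mu$ with $\|\mu\|\le\Lambda d/(\varepsilon n)$ such that*
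$$\Pr\Big[\big\|\mathcal M(\mathcal N(\mu,\Sigma))-\mu\big\|_\Sigma\le c\Lambda\frac d{\varepsilon n}\Big]\le e^{-2d}.$$

*Without general position, the same statements hold with $L$ replaced by $\log(2k)$.*

For $k\le e^d$, the factor $k^{-2/d}$ is at least $e^{-2}$. So the dependence on $k$ in (3) is optimal, for corruption and for privacy separately.

Part (b) also applies to finite samples for exponential mechanisms over a fixed range. Whenever the score on the sample is uniformly within $d/\varepsilon$ of the score on the population, the two output densities differ by a factor of at most $e^d$. On such samples, the probability in (b) is at most $e^{-d}$.

### C. The Number of Directions

**Corollary 1.** *Let $\kappa\ge1$ and $N=(1+\sqrt{\kappa/d})^d$.*

*(a) If $k\ge N^C$, then Algorithm 1 satisfies (1) for every $I\preceq\Sigma\preceq\kappa I$, under the conditions on $\mu$, $n$, and $\eta$ in Theorem 1.*

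*(b) Fix $A\ge1$ and $\eta\in(0,\frac12]$. Suppose that, for all $\mu$ and all such $\Sigma$, a marginal mechanism has Mahalanobis error at most $A\eta$ with probability $0.9$ on inputs within total variation distance $\eta$ of $\mathcal N(\mu,\Sigma)$. Then $k\ge N^{c/A}$. The same conclusion holds for an $(\varepsilon,n)$-private marginal mechanism, with $n\ge2d/\varepsilon$, whose error on uncorrupted Gaussians is at most $Ad/(\varepsilon n)$ with probability $0.9$.*

*Proof.* (a) The least odd $m'\ge\sqrt{d\kappa}$ is at most $3\sqrt{d\kappa}$, so $(1+m'/d)^{6d}\le N^{18}$. Also $N\ge1+\sqrt{d\kappa}$. For large $C$, the hypothesis of Theorem 1 on $k$ therefore holds, and $m\ge m'$. Hence $\Gamma\le2$.

(b) In either case, Theorem 3 with $L=\log(2k)$ forces $\Lambda\le CA$. Writing $\ell=\log(2k)/d$, we get
$$e^{3\ell}-1\ge\ell e^{2\ell}\ge\frac cA\sqrt{\kappa/d}.$$
So $2k\ge(1+\frac cA\sqrt{\kappa/d})^{d/3}\ge N^{c/(3A)}$, by concavity of the logarithm. Finally, $k\ge\sqrt{2k}$. ∎

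## VI. Conclusions and Practical Guidance

Random Tukey depth loses accuracy in two places. Keeping only $k$ marginals costs a factor of $\sqrt d/\log(2k/d)$. Taking the minimum rank raises the factor on the privacy term to at least $\sqrt{d/\log(2k/d)}$. Filtering removes the second loss, and so reduces the number of directions needed from $e^{\Omega(d)}$ to $e^{\Theta(\sqrt d)}$.

**Selecting the directions.** For well-conditioned data in a handful of dimensions, these factors are small, which is consistent with the experiments of BZ. In high dimensions, polynomially many data-independent directions recover at most a logarithmic part of the factor $\sqrt d$. In any fixed dimension $d\ge3$, the number needed for (1) grows without bound as $\kappa$ grows. In these regimes, the directions should be adapted to the data.

Two questions remain open. The first is whether the tradeoff (3) can be attained by a depth that is quick to evaluate and has convex upper-level sets. The second is the right dependence on $\kappa$ below the threshold of Corollary 1, where we have no lower bound matching the factors $\Gamma_0$ and $\log(2\Gamma_0)$.

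## Appendix A: Properties of the Filter

*Proof of Lemma 1.* For odd $m$, the function $\sin(m\arcsin t)$ is, up to sign, the Chebyshev polynomial of degree $m$. It is odd, so $p$ is an odd polynomial of degree $2m-1$.

Since $|\sin m\theta|\le m|\sin\theta|$, the integrand is at most $\min\{m^2,t^{-2}\}$. This gives $0\le p'\le m/2$ and $|p|\le1$.

For $0\le t\le1/m$, we have $mt\le m\arcsin t\le\pi/2$, so $\sin(m\arcsin t)\ge2mt/\pi$. Hence $p'(t)\ge2m/\pi^2\ge m/5$ on this interval. The last claim follows because $p$ is nondecreasing. ∎

*Proof of Lemma 2.* Both sides of (2) vanish at $z=0$, since $q$ is odd. For $z\ne0$, put $a=\langle u,z\rangle/\|z\|$. Standard normal variables $X,Y$ with correlation $a$ satisfy $\mathbb E[\mathrm{He}_j(X)\mid Y]=a^j\mathrm{He}_j(Y)$. Therefore
$$\mathbb E\big[\mathrm{He}_j(\langle u,g\rangle)\operatorname{sgn}\langle g,z\rangle\big]=\gamma_ja^j .$$
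For odd $j$, direct integration gives $|\gamma_j|=\sqrt{2/\pi}\,|\mathrm{He}_{j-1}(0)|=\sqrt{2/\pi}\,(j-2)!!$. Multiply the display by $c_j/\gamma_j$ and sum over $j$. Writing $g=\|g\|v$, with $v\sim\omega$ independent of $\|g\|$, gives (2).

*The norm bound for $m\le d$.* By the three-term recurrence, the absolute values of the coefficients of the degree-$m$ Chebyshev polynomial sum to at most $(1+\sqrt2)^m$. So $\sum_j|c_j|\le6^m/(2m)$. Gaussian hypercontractivity gives
$$\|\mathrm{He}_j\|_4\le3^{j/2}\sqrt{j!}\le3^{j/2}\,j\,(j-2)!! .$$
By Jensen's inequality and the triangle inequality,
$$\|q(\langle u,\cdot\rangle)\|_{L^4(\omega)}\le\frac{6^m}{2m}\cdot3^m\cdot2m\sqrt{\pi/2}\le2^{6m}\le(1+m/d)^{6d}.$$

*The norm bound for $m>d$.* Consider the operator that sends $\phi$ to $z\mapsto\int\phi(v)\operatorname{sgn}\langle v,z\rangle\,d\omega(v)$. By the Funk–Hecke formula (see [18]), it multiplies spherical harmonics of odd degree $j$ by a scalar $\lambda_j$ with
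$$\frac1{|\lambda_j|}=\frac{\mathbb E\|g\|^j}{|\gamma_j|}=\sqrt{\frac\pi2}\;\mathbb E\|g\|\prod_{i=1}^{(j-1)/2}\Big(1+\frac d{2i-1}\Big).$$
For $j\le2m-1$, this is at most $2^d\binom{d+m}d$. Since $|F_u|\le1$, identity (2) gives $\|q(\langle u,\cdot\rangle)\|_{L^2(\omega)}\le2^d\binom{d+m}d$.

In a rotation-invariant space of polynomials on the sphere, the supremum norm is at most the $L^2(\omega)$ norm times the square root of the dimension. Here the dimension is at most $\binom{d+2m}d$. With $b=1+m/d\ge2$, we conclude that
$$\sup_{[-1,1]}|q|\le(2eb)^{d/2}\,2^d\,(eb)^d\le b^{6d}.\qquad∎$$

## Appendix B: Accuracy Guarantees of Algorithm 1

Besides symmetrization and Doob's maximal inequality, we use the following standard facts [24], [25]. Here the $\sigma_i$ are independent uniform signs.

- **(F1)** For a class of sets of VC dimension at most $V$ and a sample of size $N$, the expected uniform deviation and the Rademacher complexity are at most $C\sqrt{V/N}$. The class induces at most $(eN/V)^V$ patterns on $N\ge V$ points.
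- **(F2)** If $\psi$ is $\lambda$-Lipschitz and $\psi(0)=0$, then $\mathbb E\sup_{a\in\mathcal A}|\sum_i\sigma_i\psi(a_i)|\le2\lambda\,\mathbb E\sup_{a\in\mathcal A}|\sum_i\sigma_ia_i|$.
- **(F3)** For a finite set $\mathcal A$ of vectors, $\mathbb E\max_{a\in\mathcal A}|\sum_i\sigma_ia_i|\le\sqrt{2\log(2|\mathcal A|)}\,\max_{a\in\mathcal A}\|a\|$.
- **(F4)** For $k\ge d$ independent uniform directions, $\frac1k\sum_jv_jv_j^\top\preceq\frac CdI$ with probability at least $0.99$.

Let $\omega_k$ be the empirical distribution of the directions. Write $q_u(v)=q(\langle u,v\rangle)$ and $w_u(v)=w(\langle u,v\rangle)$. Let $\xi\sim\mathcal N(0,\Sigma)$ and $s(v)=\sqrt{v^\top\Sigma v}\ge1$. The hypothesis on $k$ says that $Z\ge C\kappa$.

Lemma 2 gives $\|q_u\|_{L^4(\omega)}\le Z$. Since $|q-w|\le q^2/Z^3$,
$$\|q_u-w_u\|_{L^2(\omega)}\le1/Z. \tag{4}$$
The function $w$ has at most $2m-1$ monotone pieces, and $m\le Z$. So there is a signed measure $\pi$ such that, on $[-1,1]$,
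$$w(t)=\int\mathbf 1\{t\ge a\}\,d\pi(a),\qquad\|\pi\|\le4Z^4. \tag{5}$$
Here and below, the norm of a signed measure is its total variation norm.

### A. The Signal

We first show that soft halfspaces detect a shift of the mean.

**Lemma 3.** *For every $\Delta\in\mathbb R^d$, with $\delta=\|\Delta\|_\Sigma$,*
$$c\min\{1,\delta/\Gamma\}\le\max_u\mathbb E\,F_u(\Delta+\xi)\le3\Gamma_0^2\,\delta/\Gamma .$$

*Proof.* Since $F_u$ is odd, $\mathbb EF_u(\xi)=0$. So assume $\Delta\ne0$, and let $X=\Delta+\xi$. By Markov's inequality, $\|\xi\|\le10\sqrt{d\kappa}$ with probability at least $0.99$.

*Lower bound for $\|\Delta\|>30\sqrt{d\kappa}$.* Take $u=\Delta/\|\Delta\|$. With probability at least $0.99$, we have $\langle u,X\rangle/\|X\|\ge1/2$, and then $F_u(X)\ge1/10$. Hence $\mathbb EF_u(X)\ge0.08$.

*Lower bound for $\|\Delta\|\le30\sqrt{d\kappa}$.* Take $u=\Sigma^{-1}\Delta/\|\Sigma^{-1}\Delta\|$, and put $Y=\langle X,\Sigma^{-1}\Delta\rangle/\delta\sim\mathcal N(\delta,1)$. Then $\langle u,X\rangle=Y\delta/\|\Sigma^{-1}\Delta\|$, and $\delta/\|\Sigma^{-1}\Delta\|\ge1$ because $\Sigma\succeq I$.

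The density of $X$ at $-z$ is $e^{-2\langle z,\Sigma^{-1}\Delta\rangle}$ times its density at $z$. Since $F_u$ is odd,
$$\mathbb EF_u(X)=\mathbb E\big[F_u(X)\,(1-e^{-2\delta Y})\,\mathbf 1\{Y>0\}\big],$$
and the integrand is nonnegative. The event that $Y\ge\delta+1$ and $\|\xi\|\le10\sqrt{d\kappa}$ has probability at least $0.14$. On it, Lemma 1 shows that the integrand is at least
$$c\min\Big\{1,\frac{m(\delta+1)}{\sqrt{d\kappa}}\Big\}\min\{1,\delta\}\ge c\min\{1,\delta/\Gamma\}.$$

*Upper bound.* Since $|F_u|\le1$, we have $\mathbb EF_u(X)\le\|\mathcal N(\Delta,\Sigma)-\mathcal N(0,\Sigma)\|\le\delta$. Lemma 1 also gives $|F_u(\Delta+\xi)-F_u(\xi)|\le m\|\Delta\|/\|\xi\|$. Using $\mathbb E\|\xi\|^{-1}\le(d-2)^{-1/2}\le\sqrt{3/d}$ and $\|\Delta\|\le\sqrt\kappa\,\delta$, we get
$$\mathbb EF_u(X)\le\min\Big\{1,\frac{\sqrt3\,\kappa}{\Gamma-1}\Big\}\,\delta\le\frac{3\min\{\Gamma,\kappa\}}\Gamma\,\delta .$$
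Finally, $\min\{\Gamma,\kappa\}\le\Gamma_0^2$. ∎

### B. Finitely Many Directions

The signal survives when $F_u$ is replaced by $f_u$. Define $\Psi(\Delta)=\max_u\mathbb E_\xi\,f_u(\Delta+\xi)$.

**Lemma 4.** *There are absolute constants $c_1,C_1$ such that, with probability at least $0.98$ over the directions, $B\le2$ and*
$$c_1\min\{1,\|\Delta\|_\Sigma/\Gamma\}\le\Psi(\Delta)\le C_1\Gamma_0^2\,\|\Delta\|_\Sigma/\Gamma\qquad\text{for all }\Delta .$$

*Proof.* Let $\mathcal H$ consist of the subsets of the sphere defined by one strict or weak affine inequality in $(v,s(v))\in\mathbb R^{d+1}$. Intersections of two such sets form a class of VC dimension $O(d)$. By (F1), with probability at least $0.99$, the measures $\omega_k$ and $\omega$ differ by at most $C\sqrt{d/k}=CZ^{-50}$ on every such intersection. Assume this event and the one in (F4).

Let $\phi$ be a function on the sphere whose level sets $\{\phi>t\}$ and $\{\phi<-t\}$ lie in $\mathcal H$ for all $t>0$. Suppose its $L^2$ norm is at most $b$ under both $\omega$ and $\omega_k$. We claim that, for all $u$,
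$$\Big|\int w_u\phi\,d\omega_k-\int q_u\phi\,d\omega\Big|\le Cb/Z. \tag{6}$$
To see this, set $\tau=bZ^{25}$ and let
$$\bar\phi=\int_0^\tau\big(\mathbf 1\{\phi>t\}-\mathbf 1\{\phi<-t\}\big)\,dt,$$
which is $\phi$ clipped to $[-\tau,\tau]$. Then (6) is the sum of three estimates:

- By (5), $|\int w_u\bar\phi\,d(\omega_k-\omega)|\le C\tau Z^4Z^{-50}$.
- Since $|\phi-\bar\phi|\le\phi^2/\tau$, we have $|\int w_u(\phi-\bar\phi)\,d(\omega_k-\omega)|\le2Z^3b^2/\tau$.
- By (4), $|\int(w_u-q_u)\phi\,d\omega|\le b/Z$.

First apply (6) to $\phi(v)=\operatorname{sgn}\langle v,z\rangle$, with $b=1$. By (2), this gives $|f_u(z)-F_u(z)|\le C/Z$, so $B\le2$.

Next apply it to $\phi(v)=\mathbb E\operatorname{sgn}\langle v,\Delta+\xi\rangle=2\Phi(\langle v,\Delta\rangle/s(v))-1$. Here $|\phi(v)|\le\min\{1,|\langle v,\Delta\rangle|\}$, so (F4) allows $b=C\min\{1,\|\Delta\|/\sqrt d\}$. Since $\|\Delta\|\le\sqrt\kappa\|\Delta\|_\Sigma$ and $\Gamma\le2\sqrt{d\kappa}$,
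$$\big|\mathbb Ef_u(\Delta+\xi)-\mathbb EF_u(\Delta+\xi)\big|\le\frac{C\kappa}Z\min\{1,\|\Delta\|_\Sigma/\Gamma\}.$$
When $Z/\kappa$ exceeds a large constant, this is at most half the lower bound in Lemma 3. ∎

### C. Finitely Many Samples

The weights can be exponentially large in $m$. The next lemma shows that the sampling error nevertheless grows at most linearly in $m$.

**Lemma 5.** *Let $x_1,\dots,x_n$ be independent samples from any distribution $P$, independent of the directions. With the expectation taken over both the samples and the directions,*
$$\mathbb E\sup_{u,y}\Big|\frac1n\sum_if_u(x_i-y)-\int f_u(z-y)\,dP(z)\Big|\le\frac{C\min\{m,\sqrt d\}}{\sqrt n}.$$

*Proof.* By symmetrization, it suffices to fix $x$ and bound $\mathbb E\sup_{u,y}|\frac1n\sum_i\sigma_if_u(x_i-y)|$. Put
$$\rho_y(v)=\frac1n\sum_i\sigma_i\operatorname{sgn}\langle v,x_i-y\rangle .$$
For a given $v$, sort the points by $\langle v,x_i\rangle$, and let $S_\ell$ be the sum of the first $\ell$ signs in that order. Then $\rho_y(v)=(S_n-2S_\ell)/n$, where $\ell$ is the number of points with $\langle v,x_i\rangle<\langle v,y\rangle$. So $|\rho_y(v)|\le\rho^*(v):=\frac3n\max_\ell|S_\ell|$, and Doob's inequality gives $\mathbb E_\sigma\rho^*(v)^2\le C/n$.

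Now decompose
$$\frac1n\sum_i\sigma_if_u(x_i-y)=\int q_u\rho_y\,d\omega+\int(w_u-q_u)\rho_y\,d\omega+\int w_u\rho_y\,d(\omega_k-\omega).$$

*First term.* By (2), it equals $\frac1n\sum_i\sigma_ip(a_{u,y}(x_i))$, where $a_{u,y}(z)=\langle u,z-y\rangle/\|z-y\|$. We bound it in two ways.

By (F2), removing $p$ costs a factor of at most $m$. The degree-one case of the calculation in Lemma 2 gives
$$\frac1n\sum_i\sigma_ia_{u,y}(x_i)=\sqrt{\pi/2}\;\mathbb E\|g\|\int\langle u,v\rangle\rho_y(v)\,d\omega(v).$$
By Cauchy–Schwarz, this has absolute value at most $\sqrt{\pi/2}\,\|\rho^*\|_{L^2(\omega)}$. So the expected supremum of the first term is at most $Cm/\sqrt n$.

Alternatively, $p$ is monotone and bounded by one. So $p\circ a_{u,y}$ is an integral of indicators of the sets $\{z:a_{u,y}(z)\ge t\}$ against a signed measure of norm at most $3$. These sets are defined by a fixed Boolean combination of polynomial inequalities of bounded degree in the $2d+1$ parameters $(u,y,t)$. Such a class has VC dimension $O(d)$ [26], so (F1) gives the bound $C\sqrt{d/n}$.

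*Second term.* By (4), its absolute value is at most $\|\rho^*\|_{L^2(\omega)}$, which has expectation at most $C/\sqrt n$.

*Third term.* Symmetrize over the directions with new signs $\sigma'_j$, and apply (5). The expected supremum is at most
$$8Z^4\;\mathbb E\sup_{u,a,y}\Big|\frac1k\sum_j\sigma'_j\,\mathbf 1\{\langle u,v_j\rangle\ge a\}\,\rho_y(v_j)\Big| .$$
Let $M=k/d=Z^{100}$. In the formula for each $\rho_y(v_j)$, round $\ell$ down to a multiple of $\lceil n/M\rceil$.

Uniformly in $y$, the change is at most $2/n$ times the largest displacement among at most $M+1$ random walks, each of length at most $n/M$. By Doob's inequality in $L^4$, its expectation is at most
$$\frac Cn\big(M\,(n/M)^2\big)^{1/4}=\frac{CM^{-1/4}}{\sqrt n}.$$

The rounded values are determined by at most $kM$ fixed affine inequalities in $y\in\mathbb R^d$. By (F1), they take at most $(eM^2)^d$ patterns as $y$ varies. The indicators take at most $(eM)^{d+1}$ patterns as $(u,a)$ varies. The rounded values are still bounded by $\rho^*(v_j)$, so (F3) bounds the expected supremum after rounding by
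$$\frac{C\sqrt{d\log M}}k\;\mathbb E\Big(\sum_j\rho^*(v_j)^2\Big)^{1/2}\le C\sqrt{\frac{\log M}{Mn}}.$$
The third term thus contributes at most $CZ^4M^{-1/4}/\sqrt n\le C/\sqrt n$. ∎

### D. Proof of Theorem 1

Let $x'$ be the corrupted sample, and put $G(y)=\max_u\frac1n\sum_if_u(x'_i-y)$. The output density is proportional to $\exp(-\frac{\varepsilon n}{4B}G(y))$ on the box.

Apply Lemma 5 to the clean points $x_i-\mu$ and use Markov's inequality. With probability at least $0.96$, the conclusion of Lemma 4 holds and, for every corruption,
$$\sup_y|G(y)-\Psi(\mu-y)|\le\theta:=\frac{C\min\{m,\sqrt d\}}{\sqrt n}+4\eta .$$
Here we used $|f_u|\le2$. If the input is a distribution, the same holds with $\theta=4\eta$.

Change variables to $h=\Sigma^{-1/2}(y-\mu)/\Gamma$. Then
$$c_1\min\{1,\|h\|\}-\theta\le G\le C_1\Gamma_0^2\|h\|+\theta .$$
The box becomes a convex set $\Omega$ that contains $0$ and lies in the ball of radius $2R\sqrt d$. Set
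$$r_0=\frac d{\varepsilon n\Gamma_0^2},\qquad r_1=C_2\Big(\theta+\frac{d\log(2\Gamma_0)}{\varepsilon n}\Big)$$
for a large constant $C_2$. The hypotheses on $n$ and $\eta$ ensure that $r_1\le1$.

Let $r\in[r_1,1]$ and $r'\ge r$. By convexity, the volume of $\Omega\cap\{\|h\|\le r'\}$ is at most $(r'/r_0)^d$ times that of $\Omega\cap\{\|h\|\le r_0\}$. Comparing with the latter set, and using $2\theta\le c_1r/2$ and $1\le B\le2$, we obtain
$$\Pr\big[r\le\|h\|\le r'\big]\le\Big(\frac{r'}{r_0}\Big)^de^{C_1d-c_1\varepsilon nr/16}\le\Big(\frac{r'}r\Big)^de^{-c_1\varepsilon nr/32}.$$
The last step holds because $r/r_0=\Gamma_0^2\,\varepsilon nr/d$ and $\varepsilon nr/d\ge C_2\log(2\Gamma_0)$.

Summing over $r=2^ir_1\le1$ with $r'=2r$ gives $\Pr[r_1\le\|h\|\le1]\le0.01$. Taking $r=1$ and $r'=2R\sqrt d$ gives $\Pr[\|h\|\ge1]\le0.01$, by the hypothesis on $n$.

Hence $\|\tilde\mu-\mu\|_\Sigma\le\Gamma r_1$ with probability at least $0.9$. It remains to note that $\Gamma\min\{m,\sqrt d\}\le\min\{\Gamma,1+\sqrt\kappa\}\sqrt d\le2\Gamma_0\sqrt d$. ∎

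## Appendix C: Proofs of the Lower Bounds

### A. Shifts That Barely Move Any Marginal

Let $\varrho=k^{-2/d}\sqrt{d\kappa/L}$, and recall that $s(v)=\sqrt{v^\top\Sigma v}$.

**Lemma 6.** *For every distribution of the directions, there is a covariance $I\preceq\Sigma\preceq\kappa I$ for which the following holds with probability at least $0.95$. There is a set $H$ of at least $e^{13d}$ vectors such that*

1. *$|\langle v_j,h\rangle|\le s(v_j)$ for all $h\in H$ and all $j$;*
2. *$\|h\|_\Sigma=\|h\|\le\varrho$ for all $h\in H$;*
3. *$\|h-h'\|_\Sigma>2c_2\varrho$ for distinct $h,h'\in H$, where $c_2\le1$ is an absolute constant.*

*The lemma remains true with $L$ replaced by any larger number.*

*Proof.* Let $E$ be a uniformly random subspace of dimension $d'=\lfloor d/2\rfloor\ge d/3$, and let $b=k^{-2/d}/20$. We use the following bound from [27]: for $\beta<1$, the projection of a unit vector on a random $r$-dimensional subspace has squared length at most $\beta r/d$ with probability at most $(e\beta)^{r/2}$.

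Take $r=d-d'$ and $\beta=2b^2$. The probability that some $v_j$ has projection on $E^\perp$ shorter than $b$ is at most $k(2eb^2)^{d/4}\le0.05$. By Fubini's theorem, we may fix $E$ so that this bound holds over the directions alone. Let $\Sigma$ equal $I$ on $E$ and $\kappa I$ on $E^\perp$. Outside the bad event, $s(v_j)\ge b\sqrt\kappa$ for all $j$.

Consider the set
$$K=\big\{z\in E:\ |\langle v_j,z\rangle|\le\sqrt{2L}\text{ for all }j,\ \ \|z\|\le3\sqrt d\big\}.$$
Šidák's lemma [28] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Each slab here has standard Gaussian measure in $E$ at least $1-e^{-L}\ge1-d/(2k)$. The complement of the ball has measure at most $e^{-2d}$. So $K$ has measure at least $e^{-d}-e^{-2d}\ge e^{-2d}$.

The Gaussian density on $E$ is at most $(2\pi)^{-d'/2}$, and the unit ball has volume at most $(2\pi e/d')^{d'/2}$. So a ball of radius $c\sqrt d$ has measure at most $(3c)^{d'}\le e^{-15d}$, for small $c$. A maximal subset of $K$ with pairwise distances above $c\sqrt d$ therefore has at least $e^{13d}$ points. Multiplying it by $b\sqrt{\kappa/(2L)}$ gives $H$. ∎

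*Proof of Theorem 2.* Take $\Sigma$ and $H$ from Lemma 6, and let $t_0=d/(\varepsilon n)\le1$. For each $j$, cut the line into $\lfloor1/t_0\rfloor$ cells of equal probability under the $j$-th marginal of $\mathcal N(\mu,\Sigma)$. Each cell has probability between $t_0$ and $2t_0$.

By the Chernoff bound, a cell receives more than $12d/\varepsilon$ sample points with probability at most $2^{-12d}$. There are at most $kn\le e^{2d}$ cells, so with probability at least $0.99$ no cell does. Assume this event.

An interval of length $t_0s(v_j)$ has probability less than $t_0$, so it meets at most two cells. With $t=\min\{t_0,1/(4\varrho)\}$, it follows that
$$\big|T^{(k)}_x(y+th)-T^{(k)}_x(y)\big|\le24d/\varepsilon\qquad\text{for all }y\in\mathbb R^d,\ h\in H.$$

Let $U=\{y:\|y-\mu\|_\Sigma\le c_2t\varrho\}$. The translates $U+th$, for $h\in H$, are disjoint and lie within Mahalanobis distance $1/2$ of $\mu$. If $\Omega$ contains them, each has at least $e^{-12d}$ times the output probability of $U$. There are at least $e^{13d}$ translates, so $U$ has probability at most $e^{-d}\le0.05$.

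The probability in the theorem is thus at most $0.05+0.01+0.05$. Since $k\le e^d$, we have $\varrho\ge e^{-2}\sqrt{d\kappa/L}$, which gives the stated radius. ∎

### B. Hiding a Shift Exactly

Suppose a shift moves each marginal by at most $t$ standard deviations. Any one marginal can be restored by moving mass $O(t)$. We show that mass $O(t\sqrt L)$ restores all $k$ at once. We begin with a crude bound, which will remove a small residual.

**Lemma 7.** *Let the directions be in general position. Let $\nu_1,\dots,\nu_k$ be signed measures on $\mathbb R$, each with total mass zero and norm at most $\tau$. Then some signed measure on $\mathbb R^d$ of norm at most $2\lceil k/(d-1)\rceil\tau$ has marginal $\nu_j$ along $v_j$ for every $j$. If the directions are only pairwise non-parallel, the same holds with norm at most $2k\tau$.*

*Proof.* Split the directions into $J=\lceil k/(d-1)\rceil$ groups of size at most $d-1$. In the second case, use $J=k$ singletons. Write $\nu_j=\frac\tau2(P_j^+-P_j^-)$ with probability measures $P_j^\pm$, adding a common part to both if necessary.

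Fix a group. Its directions are linearly independent, so there are distributions $P^\pm$ on $\mathbb R^d$ with marginals $P_j^\pm$ for every $j$ in the group. No other direction lies in the span of the group. Hence some vector $z$ is orthogonal to the group and to no other direction.

Convolve $\frac\tau2(P^+-P^-)$ with $\mathcal N(0,\lambda^2zz^\top)$. The norm remains at most $\tau$, and the marginals in the group do not change. Every other marginal is a fixed measure of total mass zero convolved with an increasingly wide Gaussian. Its norm therefore tends to zero as $\lambda\to\infty$.

Take $\lambda$ large and sum over the groups. The result has norm at most $J\tau$. Its marginals differ from the $\nu_j$ by measures of total mass zero and norm at most $\tau/2$. Repeat the construction on these differences, and sum the resulting geometric series. ∎

**Lemma 8.** *Let the directions be in general position, and suppose $|\langle v_j,h\rangle|\le t\,s(v_j)$ for all $j$, where $t>0$. Then some signed measure $\nu$ with $\|\nu\|\le Ct\sqrt L$ has the same $k$ marginals as $\mathcal N(h,\Sigma)-\mathcal N(0,\Sigma)$. For arbitrary directions, this holds with $L$ replaced by $\log(2k)$.*

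*Proof.* Fix a real, even Schwartz function $\varphi$ whose Fourier transform $\hat\varphi(\zeta)=\int e^{i\zeta a}\varphi(a)\,da$ equals $1$ on $[-1,1]$. Let $W=2\sqrt L\ge1$, $b=tW$, and $\varphi_b(a)=b\varphi(ba)$. Define
$$\nu_0=\int\mathcal N(ah,\Sigma)\,\big(\varphi_b(a-1)-\varphi_b(a)\big)\,da .$$
Then $\|\nu_0\|\le\|\varphi_b'\|_1=b\|\varphi'\|_1\le Ct\sqrt L$.

We show that $\nu_0$ has nearly the right marginals. Fix $j$, rescale the line by $s(v_j)$, and put $\theta=\langle v_j,h\rangle/s(v_j)$, so that $|\theta|\le t$. The target marginal has Fourier transform $(e^{i\theta\zeta}-1)e^{-\zeta^2/2}$. The marginal of $\nu_0$ has the same transform multiplied by $\hat\varphi(\theta\zeta/b)$. Their difference therefore has density $\psi(\cdot-\theta)-\psi$, where
$$\hat\psi(\zeta)=\big(1-\hat\varphi(\theta\zeta/b)\big)\,e^{-\zeta^2/2}.$$
This difference has total mass zero and norm at most $t\|\psi'\|_1$.

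Because $|\theta|/b\le1/W$, the function $\hat\psi$ vanishes on $[-W,W]$. Both $\zeta\hat\psi(\zeta)$ and its derivative are thus bounded in absolute value by $C(1+\zeta^2)e^{-\zeta^2/2}\,\mathbf 1\{|\zeta|\ge W\}$. Cauchy–Schwarz and Plancherel give $\|f\|_1\le C(\|\hat f\|_2+\|(\hat f)'\|_2)$ for any Schwartz function $f$. Applying this to $f=\psi'$ yields
$$\|\psi'\|_1\le Ce^{-W^2/4}=Ce^{-L}.$$

Each residual marginal therefore has norm at most $Cte^{-L}\le Ctd/k$. By Lemma 7, a signed measure of norm at most $Ct$ has exactly these marginals. Adding it to $\nu_0$ gives $\nu$.

For arbitrary directions, keep one from each parallel class, since parallel directions carry the same marginal up to reflection. With $L=\log(2k)$, the residuals have norm at most $Ct/k$, and the second part of Lemma 7 applies. ∎

### C. Proof of Theorem 3

Take $\Sigma$ and $H$ from Lemma 6, and note that $\Lambda=\varrho/\sqrt L$. Given $\eta\in(0,\frac12]$, let $t=c\eta/\sqrt L$ for a small constant $c\le1$.

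For each $h\in H$, Lemma 8 gives a signed measure $\nu$ with $\|\nu\|\le2\eta$ whose marginals are those of $\mathcal N(th,\Sigma)-\mathcal N(0,\Sigma)$. Its total mass is zero, so we may write $\nu=\frac\eta{1-\eta}(Q_0-Q_1)$ with probability measures $Q_0,Q_1$. Then
$$P_0=(1-\eta)\,\mathcal N(0,\Sigma)+\eta Q_0\qquad\text{and}\qquad P_1=(1-\eta)\,\mathcal N(th,\Sigma)+\eta Q_1$$
have the same $k$ marginals.

*(a)* Since the points of $H$ are separated, some $h\in H$ has $\|h\|_\Sigma\ge c_2\varrho$. Take $\mu=th$.

*(b)* Choose $\eta=d/(\varepsilon n)$. Two distributions within total variation distance $\eta$ are joined, along their line segment, by $\lceil n\eta\rceil$ steps of size at most $1/n$. Apply privacy along such a path from $\mathcal N(th,\Sigma)$ to $P_1$, and along another from $P_0$ to $\mathcal N(0,\Sigma)$. Since $\mathcal M(P_1)$ and $\mathcal M(P_0)$ have the same law, and $2\varepsilon\lceil n\eta\rceil\le3d$,
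$$\Pr[\mathcal M(\mathcal N(th,\Sigma))\in S]\le e^{3d}\,\Pr[\mathcal M(\mathcal N(0,\Sigma))\in S]$$
for every $h\in H$ and every measurable $S$.

The balls $S_h=\{y:\|y-th\|_\Sigma\le c_2t\varrho\}$ are disjoint. So one of them has probability at most $e^{-13d}$ under $\mathcal M(\mathcal N(0,\Sigma))$. For that $h$, put $\mu=th$. The mechanism, run on $\mathcal N(\mu,\Sigma)$, lands in $S_h$ with probability at most $e^{-10d}\le e^{-2d}$. The radius of $S_h$ is a constant multiple of $\Lambda d/(\varepsilon n)$, and $\|\mu\|\le t\varrho\le\Lambda d/(\varepsilon n)$.

For arbitrary directions, use Lemmas 6 and 8 with $L=\log(2k)$ throughout. ∎
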